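# From protocols to data streams: a converse for monotone set queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Space lower bounds for data streams are usually proved by two-party communication complexity. We prove a converse for approximating monotone queries that depend only on the *set* of items in the stream, where items may repeat. The model is information-theoretic: it charges for the memory kept between items, but not for computation.

For queries of bounded *order*, which include all packing problems and join counts, a deterministic or Las Vegas protocol with any number of rounds yields a deterministic streaming algorithm. At constant accuracy the algorithm makes $O(\log n)$ passes, and its space matches the communication up to polylogarithmic factors. For arbitrary monotone set queries, passes and space are polynomial in the communication. In both cases the approximation ratio is raised to the power $O(\log n)$, which is unavoidable. Monte Carlo protocols can be converted too, with polynomial loss, if the query has small witnesses. We also determine the one-pass and multi-pass space of every Boolean join query without self-joins.

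## 1 Overview

### 1.1 Motivation

Henzinger, Raghavan and Rajagopalan [HRR98] studied query processing by algorithms with $P$ passes and $S$ bits of workspace. Their lower bounds rest on one observation. Two players, each holding part of the stream, can run such an algorithm by exchanging $O(PS)$ bits. The first problem they left open asks for general techniques, for upper as well as lower bounds, when several passes are allowed. The last asks for a theory of the communication complexity of approximation.

We address both by asking when the observation can be reversed. There are two obstacles. A protocol may use thousands of rounds, while passes are scarce. And each player sees half of the data at once, while a streaming algorithm sees one item at a time. We show that for a large class of queries neither obstacle costs more than logarithmic factors. For these queries, the simplest lower bound argument, a fooling set, determines the deterministic multi-pass space.

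### 1.2 Scope of the present work

A stream is a sequence of at most $m$ items from $[n]$, where $2n\le m\le n^{O(1)}$. For a graph, the items are the possible edges. Items may repeat, and $x\subseteq[n]$ denotes the set of items that occur. A *set query* is a function $F:2^{[n]}\to\mathbb R_{\ge0}$. It is *monotone* if $x\subseteq y$ implies $F(x)\le F(y)$.

A monotone query has *order* $L\ge1$ if for every $x$ there are numbers $\lambda_i\ge0$, $i\in x$, with sum at most $L$, such that

$$F(x\setminus V)\ge\bigl(1-\lambda(V)\bigr)F(x)\qquad\text{for all }V\subseteq x. \tag{1}$$

Here $\lambda(V)=\sum_{i\in V}\lambda_i$. Three classes of examples follow.

(1) *Packing problems.* Let $F(x)$ be the largest weight of a feasible subset of $x$, for any downward-closed notion of feasibility and nonnegative weights. Taking $\lambda_i$ to be the share of item $i$ in an optimal solution shows that $F$ has order 1. This covers matchings, matroid intersection, maximum cut and maximum constraint satisfaction.

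(2) *Join counts.* The number of answers to a select-project-join query with $L$ atoms has order $L$. Fix one derivation for each answer, and let $\lambda_i$ be the fraction of these derivations that use tuple $i$. Sums and maxima preserve the order. So the optimal values of the MAXTOTAL and MAXPATH problems of [HRR98], on $k$ layers and with repeated edges counted once, have order $k-1$.

(3) *Small witnesses.* We say $F$ has *witnesses of size $w$* if every $x$ has a subset $Y$ with $|Y|\le w$ and $F(Y)=F(x)$. Then $F$ has order $w$.

Workspace means the number of bits kept from one item to the next. The update rule may be any function, and it may depend on $F$. The lower bounds of [HRR98] hold in this model. Apart from Theorem 6, we make no claim about running time or about scratch space within an update.

### 1.3 Definitions

Logarithms are binary, $J=\lceil\log n\rceil$ with $n\ge2$, and $\tilde O$ hides factors polylogarithmic in $n$.

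**Approximation.** For $\alpha\ge1$, a number $v$ is an *$\alpha$-approximation* if $F(x)/\alpha\le v\le F(x)$. A *Las Vegas* algorithm or protocol is always correct, and we measure its expected workspace or communication on the worst input. A *Monte Carlo* one is correct with probability at least $2/3$ on each input.

**Communication.** Alice holds $a\subseteq[n]$ and Bob holds $b\subseteq[n]$. The sets may overlap, and the players must approximate $F(a\cup b)$. Coins are public, rounds are unlimited, and the coins and transcript determine the output. Let $C_\alpha$ be the least cost of a Las Vegas $\alpha$-approximation protocol.

**Fooling sets.** Sets $x$ and $y$ are *compatible* if

$$F(x\cup y)\le\alpha\min\{F(x),F(y)\}.$$

Every set is compatible with itself. A *fooling set* is a family of pairwise incompatible sets. Let $\varphi_\alpha$ be the logarithm of the size of the largest one.

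### 1.4 Related previous work

For one pass and exact answers, deterministic streaming of order-invariant functions is equivalent to one-way communication [DMWY]; see also [FMSSS10].

For many passes, the closest result we know is due to Knop, Lovett, McGuire and Yuan [KLMY21], following work of Lovász and Saks [LS88]. In our terms, a *Boolean* set query with an *exact* deterministic protocol of cost $C$ is computed by $O(C^3\log n)$ adaptive tests of the form "does $x$ meet this set?" Each test takes one pass. Bhattacharya et al. [BBCDL26] extend the polynomial equivalence to randomized and quantum protocols. These results need no monotonicity, and they already give a polynomial converse for exact Boolean queries. They do not treat approximation, and their polynomial loss says nothing when $C$ is near the number of vertices of a graph. We know of no earlier general converse for multi-pass approximation.

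Our algorithm uses Clarkson's reweighting method [Cla95], which was applied to streams in [AKZ19]. Its analysis is Assadi's [Ass24], who approximates matchings in $O(\log n/\epsilon)$ passes. There, matching duality supplies a small family of upper-bound certificates. Our main new step, Lemma 7, obtains such a family from a bound on fooling sets alone. We call its members *containers*, as in [BMS15, ST15]. For general functions, fooling sets can be exponentially weaker than communication complexity [DHS96].

Streaming dichotomies for graph patterns appear in [STTW26]. Theorem 6 concerns relations of any arity.

### 1.5 Our main results

**Theorem 1** *Let $F$ be a monotone set query of order $L$, let $\alpha\ge1$, and let $0<\epsilon<1$.*

*(a) Every Las Vegas $\alpha$-approximation with $P$ passes and space $S$ has $PS=\Omega(\varphi_\alpha)$.*

*(b) A deterministic algorithm with $O(L\log n/\epsilon)$ passes and space $\tilde O((\varphi_\alpha+1)L^2/\epsilon^2)$ finds a set $Z\subseteq x$ with*

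$$F(Z)\ge(1-\epsilon)\,\alpha^{-J}F(x).$$

*For any integer $2\le B\le n$, the bound on passes can be divided by $\log B$ at the price of a factor $B^2$ in space.*

The space bound does not depend on the size of an optimal solution. As an illustration, take bipartite matching on $N$ vertices. Two graphs with a common minimum vertex cover are compatible for $\alpha=1$. Hence $\varphi_1\le N$, and we recover the bounds of [Ass24] for this problem up to factors polynomial in $\log N$ and $1/\epsilon$.

For approximation schemes the two parts of Theorem 1 meet. Consider a family of queries indexed by $n$ and a function $s(n)\ge1$. Call a quantity *$s$-bounded* if it is at most $s(n)\cdot\mathrm{poly}(\log n,1/\epsilon)$ for all $0<\epsilon\le1$.

**Corollary 2** *For monotone set queries of order $L=\mathrm{polylog}(n)$, the following are equivalent.*

1. *$\varphi_{1+\epsilon}$ is $s$-bounded.*
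2. *$C_{1+\epsilon}$ is $s$-bounded.*
3. *There is a Las Vegas $(1+\epsilon)$-approximation with $\mathrm{poly}(\log n,1/\epsilon)$ passes and $s$-bounded space.*
4. *There is a deterministic $(1+\epsilon)$-approximation with $O(L\log n/\epsilon)$ passes and $s$-bounded space.*

So for these schemes, any number of rounds can be compressed to $O(L\log n/\epsilon)$, and Las Vegas randomness can be removed. Without a bound on the order, the equivalence is polynomial.

**Theorem 3** *Every monotone set query has a deterministic $\alpha^{7J}$-approximation with $O((C_\alpha+1)\log n)$ passes and space $\tilde O((C_\alpha+1)^3)$.*

The exponent $\Theta(\log n)$ in Theorems 1 and 3 is the right one.

**Theorem 4** *Let $1<\alpha\le2$ and let $n$ be a fourth power. There is a monotone set query of order 1 with $C_\alpha=O(\log n)$ for which every Monte Carlo streaming algorithm with ratio below $\alpha^{(\log n)/4}$ has $PS=\Omega(n^{1/4})$.*

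A Monte Carlo protocol cannot always be turned into a deterministic algorithm: counting distinct items is a counterexample [AMS96]. It can be when witnesses are small.

**Theorem 5** *Let $F$ be a monotone set query and let $C,w\ge1$.*

*(a) Suppose $F$ has witnesses of size $w$ and a Monte Carlo $\alpha$-approximation protocol of cost $C$. Then $\varphi_\alpha=O(Cw^2\log^2n)$, and $F$ has a deterministic $\alpha^J$-approximation with $O(w\log n)$ passes and space $\tilde O(Cw^4)$. For constant $w$, the protocol need only work on disjoint inputs.*

*(b) Suppose a Monte Carlo protocol of cost $C$ explicitly lists the items of a set $Y\subseteq a\cup b$ with $F(Y)\ge F(a\cup b)/\alpha$. Then a deterministic algorithm finds such a set, with ratio $\alpha^{J+1}$, in $O(C\log n)$ passes and space $\tilde O(C^5)$.*

By (a), for every fixed Boolean query built from joins, projections and unions, Monte Carlo communication and deterministic $O(\log n)$-pass space agree up to polylogarithmic factors. This holds whether or not items repeat. When no relation occurs twice in a join, we can identify the common value.

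Fix a query $Q=\exists\vec y\,\bigl(E_1(X_1)\wedge\dots\wedge E_k(X_k)\bigr)$ with $k\ge2$ distinct relations, where each $X_i$ is a list of distinct variables. The stream contains tuples over a domain $[N]$. Call two variables adjacent if they share an atom.

- Let $\sigma$ be the maximum, over $i$, of the number of variables of $X_i$ that also occur in another atom.
- Let $\kappa$ be the maximum, over $i\ne j$, of the number of vertex-disjoint paths from $X_i$ to $X_j$. A common variable counts as a path.

**Theorem 6** *For such a query with $\kappa\ge1$, one pass requires space $\Omega(N^\sigma)$, and $P$ passes require space $\Omega(N^\kappa/P)$, even for Monte Carlo algorithms on streams without repetitions. Deterministic polynomial-time algorithms achieve space $O(N^\sigma)$ in one pass and $O(N^\kappa)$ in $k$ passes.*

## 2 Three facts from communication complexity

**Collisions.** *Any collection of more than $2^{2C_\alpha+1}$ input pairs contains two, $(a,b)$ and $(a',b')$, such that a single number $v$ is a correct answer on all four of $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$.*

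Indeed, by Markov's inequality some setting of the coins makes the protocol use at most $2C_\alpha$ bits on at least half of the pairs. There are at most $2^{2C_\alpha}$ such transcripts, so two pairs share one. The mixed pairs then produce the same transcript, and the protocol never errs.

Apply this to pairs of the form $(x,x)$. If $(x,x)$ and $(y,y)$ collide, then $F(x\cup y)\le\alpha v\le\alpha\min\{F(x),F(y)\}$. Therefore

$$\varphi_\alpha\le2C_\alpha+1. \tag{2}$$

**Two-party problems.** Deciding whether two subsets of $[d]$ intersect requires $\Omega(d)$ bits of Monte Carlo communication [KS92]. If Alice holds a subset of $[d]$, Bob holds an element, and only Alice speaks, then deciding membership also requires $\Omega(d)$ bits [KN97].

**Multi-party disjointness.** Let $K$ players hold subsets of $[N]$. The sets are promised either to be pairwise disjoint, or to share exactly one element and be otherwise disjoint. Distinguishing the two cases requires $\Omega(N/K)$ bits of Monte Carlo communication in total [Gro09, Jay09].

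## 3 Two players versus many

A bound on fooling sets only lets us merge two inputs. A streaming algorithm needs a single certificate that covers many inputs at once. In this section we pass from the first to the second at almost no cost.

Say that $U\subseteq[n]$ *serves* $x$ if $x\subseteq U$ and $F(U)\le\alpha^JF(x)$.

**Lemma 7** *There is a family $\mathcal U$ of at most $16n\,2^{\varphi_\alpha}$ sets such that every $x\subseteq[n]$ is served by a member of $\mathcal U$.*

**Proof.** Put $\Phi=2^{\varphi_\alpha}$, $s=2^J\ge n$ and $M=2s\Phi$.

We first show that in any list of $M$ sets, repetitions allowed, some $s$ entries are served by one set. Call the given list level 0. As long as level $j$ has two compatible entries, remove them and append their union to level $j+1$.

The entries left behind at a level are pairwise incompatible, so there are at most $\Phi$ of them. If $M_j$ entries arrive at level $j$, then $M_{j+1}\ge(M_j-\Phi)/2$. Equivalently, $M_{j+1}+\Phi\ge(M_j+\Phi)/2$. Hence

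$$M_J+\Phi\ge(M+\Phi)/s>2\Phi,$$

and level $J$ receives an entry.

An entry $u$ of level $j$ is the union of $2^j$ entries of the original list, and $F(u)\le\alpha^jF(x)$ for each such entry $x$. This follows by induction, because a merge gives $F(u\cup u')\le\alpha F(u)$ and $F(u\cup u')\le\alpha F(u')$. So an entry of level $J$ serves $s$ original entries.

Next let $\mu$ be any distribution on subsets of $[n]$, and put $p=1/(8e\Phi)$. We claim that some $U$ serves a $\mu$-random set with probability greater than $p$. Suppose not, and draw $M$ sets independently from $\mu$. A fixed $U$ serves $s$ or more of them with probability at most

$$\binom Ms p^s\le\Bigl(\frac{eMp}{s}\Bigr)^s=4^{-s}\le4^{-n}.$$

There are only $2^n$ choices of $U$. So some list has no $s$ entries served by one set, contradicting the first part.

Finally, choose containers greedily, each time taking $\mu$ uniform on the sets not yet served. After $16n\Phi$ steps, the number of unserved sets is at most $2^n(1-p)^{16n\Phi}\le2^ne^{-2n/e}<1$. ∎

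The point is that only $n$ inputs need to be merged, rather than a constant fraction of $2^\Phi$ or $\Phi$ of them. The merging tree therefore has depth $J$, however large $\Phi$ is.

## 4 Many rounds versus few passes

We now turn containers into an algorithm. The first lemma is the merge-and-reduce method of Munro and Paterson [MP80], in the form used for range spaces in [BCEG07].

**Lemma 8** *Let $\mathcal U$ be a family of $R$ subsets of $[n]$, and let $0<\delta<1$. Suppose each stream entry arrives with a positive integer weight, and the total weight is $W\le m^2$. In one deterministic pass and space $\tilde O(\delta^{-2}\log(4R))$, we can store a set $Z\subseteq x$ with the following property. For every $U\in\mathcal U$ containing $Z$, the entries outside $U$ have total weight at most $\delta W$.*

**Proof.** Treat an entry of weight $\omega$ as $\omega$ copies. Let $h=\lceil2\log m\rceil$ and $r=\lceil h^2\ln(4R)/\delta^2\rceil$. Keep buffers numbered $0,\dots,h$, where an element of buffer $\ell$ represents weight $2^\ell$. New copies enter buffer 0.

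When buffer $\ell$ holds $2r$ elements, pair them up, move one element of each pair to buffer $\ell+1$, and discard the others. Choose the survivors so that, for every $U\in\mathcal U$, twice the number of survivors outside $U$ differs from the number of original elements outside $U$ by at most $\sqrt{2r\ln(4R)}$. By Hoeffding's inequality a random choice fails for a given $U$ with probability at most $1/(2R)$, so a good choice exists.

Buffer $\ell$ is halved at most $W/(2r2^\ell)$ times, and buffer $h$ is never halved. So for each $U$, the represented weight outside $U$ differs from the true weight by at most

$$h\cdot\frac{W}{2r}\sqrt{2r\ln(4R)}\le\delta W.$$

Let $Z$ consist of the items in the buffers at the end. If $Z\subseteq U$, the represented weight outside $U$ is zero. ∎

The next lemma abstracts the analysis of [Ass24].

**Lemma 9** *Let $F$ be any monotone set query, let $L\ge1$ and $0<\epsilon<1$, and let $B\ge2$ be an integer. A deterministic algorithm with*

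$$P=\Bigl\lceil\frac{2L\log m}{\epsilon\log B}\Bigr\rceil$$

*passes and space $\tilde O((\varphi_\alpha+1)(LB/\epsilon)^2)$ outputs a set $Z\subseteq x$ with the following property. For all nonnegative $(\lambda_i)_{i\in x}$ with sum at most $L$, there is a set $V\subseteq x$ with*

$$\lambda(V)\le\epsilon\qquad\text{and}\qquad F(Z)\ge\alpha^{-J}F(x\setminus V).$$

**Algorithm.** Take $\mathcal U$ from Lemma 7, and put $\delta=\epsilon/(3LB)$. In pass $t=1,\dots,P$:

1. Give each occurrence of item $i$ the weight $\omega_t(i)=B^{|\{t'<t\,:\,i\notin U_{t'}\}|}$.
2. Compute a set $Z_t$ by Lemma 8.
3. Store the index of a container $U_t\in\mathcal U$ that serves $Z_t$.

Output the set $Z_t$ of largest value.

**Proof.** The algorithm keeps the best set so far, the current buffers, and at most $P$ indices of $O(\varphi_\alpha+\log n)$ bits each. The indices determine the weights. This gives the space bound.

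We may assume $x\neq\emptyset$. Let $W_t$ be the total weight of the stream under $\omega_t$, so that $W_1\le m$. Since $Z_t\subseteq U_t$, Lemma 8 gives

$$W_{t+1}\le(1+B\delta)W_t=\Bigl(1+\frac{\epsilon}{3L}\Bigr)W_t.$$

By induction, $W_t\le m\,e^{(2/3)\log m}\le m^2$ for all $t\le P$. So Lemma 8 applies in every pass.

Let $V_t=x\setminus U_t$. Every $i\in x$ occurs in the stream, so $\omega_{P+1}(i)\le W_{P+1}$. Hence

$$\log B\sum_{t=1}^P\lambda(V_t)=\sum_{i\in x}\lambda_i\log\omega_{P+1}(i)\le L\log W_{P+1}\le L\log m+\frac{\epsilon P}{2}\le\epsilon P\log B.$$

Here we used $(\log e)/3<1/2$ and the choice of $P$. Thus $\lambda(V_t)\le\epsilon$ for some $t$. For this $t$ we have $x\setminus V_t\subseteq U_t$, and so

$$F(Z)\ge F(Z_t)\ge\alpha^{-J}F(U_t)\ge\alpha^{-J}F(x\setminus V_t).\qquad∎$$

**Proof of Theorem 1.** For (a), the players run the algorithm on the items of $a$ followed by those of $b$, handing over the workspace twice per pass. So $C_\alpha=O(PS)$, and (2) applies. For (b), apply Lemma 9 with the numbers $\lambda_i$ from (1). The algorithm does not need to know them. ∎

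**Proof of Corollary 2.** Statement 4 implies statement 3. Statement 3 implies statement 2 by the simulation just described, and statement 2 implies statement 1 by (2).

To get statement 4 from statement 1, apply Theorem 1(b) with $\alpha=1+\epsilon/(4J)$ and with $\epsilon/4$ in place of $\epsilon$, and output $F(Z)$. The ratio is at most

$$\frac{e^{\epsilon/4}}{1-\epsilon/4}\le(1-\epsilon/4)^{-2}\le1+\epsilon.\qquad∎$$

**Proof of Theorem 3.** Put $L=12C_\alpha+6$. We show that every $x$ has a subset $Y$ with $|Y|\le L$ and $F(Y)\ge\alpha^{-6J}F(x)$.

Let $y$ be any set of size $k>L$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the subsets of $y$. So we can greedily choose at least $e^{k/8}>2^{2C_\alpha+1}$ subsets of $y$ whose pairwise symmetric differences exceed $k/4$.

For each chosen subset $a$, form the input pair $(a,y\setminus a)$. Two of these pairs collide, say those of $a$ and $a'$, and we may name them so that $|a'\setminus a|>k/8$. The mixed pair $(a,y\setminus a')$ has union $y'=y\setminus(a'\setminus a)$. Therefore

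$$|y'|<7k/8\qquad\text{and}\qquad F(y')\ge v\ge F(y)/\alpha.$$

Starting from $x$, we reach the required $Y$ after at most $6J$ such steps, because $(7/8)^6<1/2$.

Now apply Lemma 9 with this $L$, with $\epsilon=1/2$ and $B=2$, and with $\lambda$ the indicator of $Y$. The set $V$ then misses $Y$, so

$$F(Z)\ge\alpha^{-J}F(Y)\ge\alpha^{-7J}F(x).$$

The space bound follows from (2). ∎

## 5 Exact versus approximate computation

When $\alpha=1$, Lemma 7 loses nothing in the value. When $\alpha>1$, it loses a factor $\alpha$ at each level of merging. We show that losses of this order are inherent.

**Proof of Theorem 4.** Let $K=n^{1/4}$, $N=n^{3/4}$ and $\gamma=\log\alpha$, so that $0<\gamma\le1$. Identify the items with $[N]\times[K]$. Let $x_j$ be the set of items of $x$ with first coordinate $j$, and define

$$F(x)=\max_j|x_j|^\gamma.$$

Spread $\lambda$ uniformly over a largest $x_j$, with total 1. Since $(1-u)^\gamma\ge1-u$ on $[0,1]$, the query has order 1.

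The players exchange $\max_j|a_j|$ and $\max_j|b_j|$, and output $\max\{F(a),F(b)\}$. This costs $O(\log n)$ bits and has ratio $2^\gamma=\alpha$.

Given an instance of $K$-party disjointness, player $\ell$ inserts $(j,\ell)$ for each $j$ in her set. In the disjoint case $F\le1$. In the other case $F=K^\gamma=\alpha^{(\log n)/4}$. An algorithm with a smaller ratio distinguishes the two cases, and the players can run it with $O(KPS)$ bits. Hence $PS=\Omega(N/K^2)=\Omega(n^{1/4})$. ∎

## 6 Las Vegas versus Monte Carlo

Fooling sets do not bound Monte Carlo communication in general. With small witnesses, however, a large fooling set contains an instance of disjointness. The counting step below is the halving argument of Alon, Hanneke, Holzman and Moran for partial concept classes [AHHM21].

**Proof of Theorem 5.** (a) Call a set of at most $w$ items a *point*, and let $h\le(n+1)^w$ be the number of points. The query takes at most $h$ values. So there is a fooling set $\mathcal X$ of size at least $2^{\varphi_\alpha}/h$ on which $F$ has a constant value $\tau$.

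A member $x\in\mathcal X$ *labels* a point $H$ with 1 if $H\subseteq x$, and with 0 if $F(x\cup H)>\alpha\tau$. Otherwise it leaves $H$ unlabeled. The two cases exclude each other.

Any two members $x\ne y$ give opposite labels to some point. Indeed, take a witness $Y$ for $x\cup y$ and let $H=Y\cap y$. Then $H\subseteq y$ and $F(x\cup H)\ge F(Y)>\alpha\tau$.

A set $D$ of points is *shattered* by a family if every 0/1 labeling of $D$ is given by some member. Suppose $\mathcal X$ shatters $D$, and let Alice and Bob hold $A,A'\subseteq D$. Alice forms the union $a$ of the points in $A$. Bob picks $b\in\mathcal X$ that labels $A'$ with 0 and $D\setminus A'$ with 1.

- If $A\cap A'=\emptyset$, then $a\subseteq b$, and a correct output is at most $\tau$.
- Otherwise $F(a\cup b)>\alpha\tau$, and a correct output exceeds $\tau$.

So the protocol solves disjointness on $D$, and $|D|=O(C)$. Consequently $\mathcal X$ shatters at most $(h+1)^{O(C)}$ sets.

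We claim that a nonempty subfamily $\mathcal Y\subseteq\mathcal X$ shattering exactly $g$ sets has at most $(h+1)^{\lfloor\log g\rfloor}$ members. If $g=1$, only the empty set is shattered. Then no two members give opposite labels to a point, and $|\mathcal Y|=1$.

Let $g\ge2$. For a point $H$, let $\mathcal Y_{H,0}$ and $\mathcal Y_{H,1}$ consist of the members labeling $H$ with 0 and with 1. Neither subfamily shatters a set containing $H$. If both shatter $D$, then $\mathcal Y$ shatters $D$ and $D\cup\{H\}$. So the numbers of sets they shatter sum to at most $g$, and one of them, call it $\mathcal Y_H$, shatters at most $g/2$ sets.

Of any two members of $\mathcal Y$, at least one lies in some $\mathcal Y_H$, because the two give opposite labels to some point. So all members but at most one lie in $\bigcup_H\mathcal Y_H$. By induction,

$$|\mathcal Y|\le1+h(h+1)^{\lfloor\log g\rfloor-1}\le(h+1)^{\lfloor\log g\rfloor}.$$

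This proves the claim. It follows that

$$\varphi_\alpha\le\log h+O(C\log^2(h+1))=O(Cw^2\log^2n).$$

For the algorithm, apply Lemma 9 with $L=w$, $\epsilon=1/2$, $B=2$, and $\lambda$ the indicator of a witness for $x$.

Now suppose the protocol works only on disjoint inputs. The players draw a public uniformly random set $G\subseteq[n]$ and run it on $a\cap G$ and $b\setminus G$. The union of these inputs lies in $a\cup b$, and it contains a given witness with probability at least $2^{-w}$. They try $O(2^w)$ sets $G$, reduce the error of each trial by taking a median of repetitions, and output the largest answer. For constant $w$ this costs $O(C)$ bits.

(b) The listed set has at most $C$ items. Define

$$F'(x)=\max\{F(Y):Y\subseteq x,\ |Y|\le C\}.$$

This query is monotone and has witnesses of size $C$. The guarantee of the protocol gives $F/\alpha\le F'\le F$, and the value of the listed set is an $\alpha$-approximation of $F'$. Part (a), applied to $F'$, finds $Z\subseteq x$ with

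$$F(Z)\ge F'(Z)\ge\alpha^{-J}F'(x)\ge\alpha^{-J-1}F(x).\qquad∎$$

## 7 One pass versus many passes for joins

**Proof of Theorem 6.** *One pass.* Store, as a bit table, the projection of each relation onto those of its variables that occur in another atom. This takes $O(N^\sigma)$ bits and determines the answer.

For the lower bound, let $X_i$ have $\sigma$ such variables. For $t\in[N]^\sigma$, let the assignment $f_t$ give them the values $t$, and give all other variables the value 1. Alice inserts $f_t(X_i)$ into $E_i$ for every $t$ in her set. Bob, who holds an element $t'$, inserts the single tuple $f_{t'}(X_j)$ into each other relation $E_j$. The query is true exactly when $t'$ belongs to Alice's set.

*Lower bound for many passes.* Take $\kappa$ disjoint paths from $X_i$ to $X_j$. For $t\in[N]^\kappa$, let $f_t$ now give the value $t_\ell$ to every variable on path $\ell$, and the value 1 to all other variables. Given $A,A'\subseteq[N]^\kappa$, the players insert the following tuples.

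- Alice inserts $f_t(X_i)$ into $E_i$ for $t\in A$.
- Bob inserts $f_t(X_j)$ into $E_j$ for $t\in A'$.
- Bob inserts $f_t(X_r)$ into every other relation $E_r$, for all $t$, without repetitions.

If $t\in A\cap A'$, then $f_t$ satisfies $Q$. Conversely, consecutive variables on a path share an atom, so a satisfying assignment is constant on each path. It therefore defines a vector $t$. Every path meets both $X_i$ and $X_j$, so $t\in A\cap A'$. Hence $PS=\Omega(N^\kappa)$.

*Upper bound for many passes.* For a set $D$ of atoms, let $\partial D$ be the set of variables that occur both in $D$ and outside $D$. The function $|\partial D|$ is a hypergraph cut function, so it is symmetric and submodular.

Any two atoms $i$ and $j$ are separated by some $D$ with $|\partial D|\le\kappa$. To see this, take a set $K$ of at most $\kappa$ variables meeting every path from $X_i$ to $X_j$, which exists by Menger's theorem. Let $D$ consist of atom $i$ and all atoms containing a variable reachable from $X_i\setminus K$ without meeting $K$. Then $j\notin D$ and $\partial D\subseteq K$.

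Every symmetric submodular function has a Gomory–Hu tree [GR95]. This is a tree on the ground set in which deleting any edge $ij$ leaves the two sides of a minimum cut separating $i$ from $j$. Root such a tree on the atoms, and let $D_i$ be the set of atoms in the subtree of $i$. Then $|\partial D_i|\le\kappa$ for all $i$.

We evaluate $Q$ from the leaves upward, as in Yannakakis's algorithm for acyclic joins [Yan81]. For each $i$ we compute the table $T_i$ of assignments to $\partial D_i$ that extend to satisfy all atoms of $D_i$. It occupies at most $N^\kappa$ bits.

Once the tables of the children of $i$ are known, $T_i$ takes one pass. For each arriving tuple of $E_i$, enumerate the assignments to the variables of $Q$ that agree with the tuple and whose restriction to $\partial D_c$ lies in $T_c$ for every child $c$. Add their restrictions to $\partial D_i$ to $T_i$.

This is correct because a variable of $D_c$ outside $\partial D_c$ occurs only in $D_c$. It can be reset without affecting any other atom or the restriction to $\partial D_i$. At the root $\partial D_i$ is empty, and the table is the answer. Since $Q$ is fixed, the enumeration takes polynomial time and $O(\log N)$ additional bits. ∎

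## 8 Further work

We have not proved a converse for all streaming problems. Four questions remain.

1. Does Theorem 3 hold for approximating non-monotone set queries? For exact Boolean queries a polynomial converse follows from [KLMY21].

2. What happens when multiplicities count, or when items are promised not to repeat? Inequality (2) uses overlapping inputs, and we remove this requirement only for witnesses of constant size. A general converse would have to use counters as well as containers.

3. Can a Monte Carlo protocol for a query of bounded order always be converted into a Monte Carlo streaming algorithm, even when witnesses are large?

4. For which queries can the containers of Lemma 7 be found and represented efficiently?

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *Proc. FOCS*, 2021.

[AKZ19] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *Proc. PODS*, 2019.

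[AMS96] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *Proc. STOC*, 1996.

[Ass24] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *Proc. SOSA*, 2024. arXiv:2307.02968.

[BBCDL26] S. K. Bhattacharya, F. Byramji, A. Chattopadhyay, Y. Dahiya and S. Lovett. Quantum-classical equivalence for AND-functions. arXiv:2606.03249, 2026.

[BCEG07] A. Bagchi, A. Chaudhary, D. Eppstein and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Trans. Algorithms* 3, 2007.

[BMS15] J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. AMS* 28, 2015.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[DHS96] M. Dietzfelbinger, J. Hromkovič and G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science* 168, 1996.

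[DMWY] E. Du, M. Mitzenmacher, D. P. Woodruff and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. arXiv:1905.07135.

[FMSSS10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms* 6, 2010.

[GR95] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica* 15, 1995.

[Gro09] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *Proc. STACS*, 2009.

[HRR98] M. R. Henzinger, P. Raghavan and S. Rajagopalan. Computing on data streams. SRC Technical Note 1998-011, 1998.

[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *Proc. APPROX-RANDOM*, 2009.

[KLMY21] A. Knop, S. Lovett, S. McGuire and W. Yuan. Log-rank and lifting for AND-functions. *Proc. STOC*, 2021. arXiv:2010.08994.

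[KN97] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.

[LS88] L. Lovász and M. Saks. Lattices, Möbius functions and communication complexity. *Proc. FOCS*, 1988.

[MP80] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science* 12, 1980.

[ST15] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae* 201, 2015.

[STTW26] Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai and Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002, 2026.

[Yan81] M. Yannakakis. Algorithms for acyclic database schemes. *Proc. VLDB*, 1981.
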